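# Learning From Social Interactions Without Commitment: A Degree Threshold for Worst-Equilibrium Revenue With Two Buyer Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller can infer a buyer's preference from his social interactions and his friends' purchases. Lin, Duan, and Huang studied this practice when buyers manipulate their interactions and each buyer receives a single offer. An online seller, however, can return with a discount, and by the Coase conjecture this possibility should remove her pricing power. We determine on which networks social data restore it.

Our model has independent binary preferences, noisy homophily, a round of free public comments, and repeated personalized prices between the two preference values. A transparent seller makes all interaction and sales records public. As the discount factor $\delta$ tends to one, her worst-equilibrium revenue per buyer approaches the full surplus if and only if almost all buyers have many more than $1/(1-\delta)$ friends. It approaches the Coasian level if and only if almost all have many fewer. On $d$-regular networks with $(1-\delta)d\to u$, the limiting shortfall per buyer is $e^{-\Theta(\sqrt u)}$ for large $u$. These results hold however cheap manipulation is.

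In contrast, a seller facing unaware buyers who play the standard one-buyer equilibrium earns only the Coasian revenue in the limit, even if she knows every preference. Above the threshold, the entire value of her data therefore comes from disclosure.

## I. Introduction

People interact more with friends who share their tastes. A seller who sees these interactions can use one buyer's purchase to price to the next, and a buyer who expects this may change how he interacts.

Lin, Duan, and Huang [1] modeled this conflict as a dynamic Bayesian game and solved it for two buyers. They found that buyer awareness never raises the seller's revenue and lowers it by at most $8.3\%$, so that transparency is a modest sacrifice. They left the role of network structure and of repeated seller–buyer interaction for future work.

Repeated interaction threatens the basis of this practice. In [1], a refusal reveals a low preference because the offer is final. If the seller can try again, a high-preference buyer may refuse as well and wait for a coupon. With a single buyer and frequent offers, the price then falls almost immediately to the lowest preference [2]–[4]. This happens even if the seller starts out nearly certain that the preference is high. Noisy social data never make her completely certain.

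**Question 1.** *If the seller cannot commit to her prices, on which networks do manipulable social data give her pricing power?*

A buyer's decision to wait depends on what he thinks the seller knows. The comparison between disclosure and concealment must therefore be reconsidered too.

**Question 2.** *Does such a seller earn more by hiding her data or by showing them?*

We keep the binary preferences and social utilities of [1]. We allow any network, noise in homophily, and one round of free public comments. The seller then makes repeated personalized offers between the two preference values, and a low-preference buyer buys when indifferent.

The main difficulty is that the individual negotiations are linked. Preferences are correlated given the data, buyers have private information about one another, and continuation play can reward one buyer's refusal at another's expense. We therefore need bounds that cover all equilibria and do not deteriorate with the number of buyers.

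Our contributions in this model are as follows.

- *A degree threshold.* For any fixed noise level in $(0,1/2)$ and $\delta\to1$, we characterize the network sequences on which a transparent seller extracts the full surplus in every equilibrium. We also characterize those on which her worst equilibrium is Coasian. Both conditions compare degrees with $1/(1-\delta)$, and no other feature of the network matters (Theorems 1 and 2).

- *A revenue bound for arbitrarily correlated buyers.* We bound the seller's shortfall, at every history of every equilibrium, using only her marginal beliefs about individual buyers (Proposition 3).

- *An equilibrium that protects buyers.* On every network with positive noise, we construct an equilibrium in which local comments make preferences independent given the public record. It supplies the converse bounds (Proposition 5).

- *A reversal of the effect of transparency.* Above the threshold, disclosure raises limiting revenue from the Coasian level, which the seller earns against unaware buyers, to the full surplus (Corollary 1).

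Section II reviews earlier work, and Section III gives the model. Section IV analyzes two benchmarks. Sections V and VI treat the seller's learning and the equilibria. Section VII discusses transparency and robustness, and Section VIII concludes. Proofs are in the appendices.

## II. Related Work

### A. Pricing From Social Data

The closest work is [1]. We take from it the interaction model and the observation that low-preference buyers never manipulate. Its multi-buyer results cover unaware buyers, three-buyer networks, and particular equilibria on general networks, all with one offer per buyer. The same authors study strategic user profiling in [5].

Wei et al. [6] analyze how credit scoring changes tie formation, and Bergemann, Bonatti, and Gan [7] analyze externalities in consumer data. Crémer and McLean [8] extract the full surplus from correlated buyers using a committed mechanism with side bets. Our seller can only post prices, and the correlation she uses comes from data that buyers can alter.

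### B. Pricing Without Commitment

The Coase conjecture [2] was established in [3], [4]. The two-type price ladder in Lemma 1 is classical (see also [9]); we rederive it to obtain explicit bounds. The conjecture can fail when there is no gap between cost and values [10], when finitely many buyers have known values [11], or when buyers have outside options [12]. Nava and Schiraldi [13] treat differentiated varieties. Whitmeyer [14] studies how selling many goods to one buyer can substitute for commitment.

The idea that a buyer's beliefs about the seller's knowledge shape bargaining appears in [15], [16]. Information spillovers between traders with correlated assets appear in [17]. To our knowledge, no earlier work relates worst-equilibrium revenue under repeated offers to the buyers' social network.

Our proofs adapt three known ideas. We take an extremum over continuation payoffs, as in [18]. We classify vertices by their links to an already classified set, in a way that tolerates monotone edge changes, as in work on planted partitions [19], [20]. We also decouple a graphical model through auxiliary edge variables, as in [21].

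## III. System Model

There is one seller (she) and there are $N$ buyers (he), who form the vertices of a commonly known graph $G$. Buyer $i$ has $d_i$ friends. Preferences $v_i\in\{v_L,v_H\}$ are independent, with $0<v_L<v_H$ and $\Pr(v_i=v_H)=\alpha\in(0,1)$. We call buyers *high* or *low* and write $\Delta=v_H-v_L$.

### A. Social Interactions in Stage I

Each edge is either *congenial* or *uncongenial*. Given the preferences, these statuses are independent. An edge is congenial with probability $1-\nu$ if its endpoints have equal preferences, and with probability $\nu$ otherwise. Here $\nu\in[0,1/2)$ is the *noise*. A buyer knows his own preference, his friends' preferences, and the status of his own edges.

Buyers simultaneously choose an interaction frequency $x_{ij}\in\{0,1\}$ toward each friend. Buyer $i$'s social utility is the sum over his friends $j$ of

$$
u_{ij}=\begin{cases}(1-l)x_{ij}+l\,x_{ji}&\text{on a congenial edge},\\ -(c-r)x_{ij}-r\,x_{ji}&\text{on an uncongenial edge},\end{cases}\tag{1}
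$$

where $0<l<1$ and $0<r<c$. With $\nu=0$, these are the utilities of [1]. A buyer is *honest* if he chooses $x_{ij}=1$ exactly on his congenial edges. The seller observes $\hat x_{ij}=\min\{x_{ij},x_{ji}\}$ on every edge.

Stage I ends with a *comment round*. In the order $1,\dots,N$, each buyer publicly *names* a subset of his friends, which can be read as a claim that they are low. Comments are free and need not be true.

### B. Repeated Personalized Pricing in Stage II

In each period $t=0,1,\dots$, the seller offers each remaining buyer a price in $[v_L,v_H]$ or makes him no offer. Buyers respond simultaneously, and a buyer leaves once he buys. A sale to buyer $i$ at price $p$ in period $t$ gives the seller $\delta^tp$ and adds $\delta^t(v_i-p)$ to his social utility.

We assume $\delta\in[1/2,1)$ and write
$$\varepsilon=1-\delta .$$
Thus $1/\varepsilon$ measures how many times the seller can revise her prices before discounting becomes significant. As in [1], a low buyer resolves his indifference by buying when the price is $v_L$.

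### C. Dynamic Bayesian Game Formulation

The seller is *transparent*: the data $\hat x$, the comments, and all offers and purchases are public.

We study perfect Bayesian equilibria (PBE), allowing mixed and history-dependent strategies. Each public history carries a belief about the preferences, edge statuses, and Stage I choices. This belief is unaffected by the seller's own moves. It follows Bayes' rule whenever the buyers' latest moves have positive probability. Each buyer conditions it on his private information whenever possible, and all players are sequentially rational.

The expected full surplus is $W=N(v_L+\alpha\Delta)$. For an equilibrium with expected revenue $\Pi$, define the *shortfall per buyer* and its worst case by

$$
\Lambda=\frac{W-\Pi}{N},\qquad \Lambda^*(G,\delta)=\sup_{\text{PBE}}\Lambda .
$$

The seller can always sell to everyone at $v_L$, so $0\le\Lambda\le\alpha\Delta$. The value $0$ means full extraction, and $\alpha\Delta$ is the Coasian level. The buyers' expected total purchase surplus is at most $N\Lambda$.

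Throughout, $g=(1-\alpha)(1/2-\nu)$. The letter $C$ denotes a positive constant that depends only on $(v_L,v_H,\alpha,\nu)$ and may change between occurrences. In particular, it does not depend on $G$, $\delta$, or the manipulation costs $1-l$ and $c-r$.

## IV. Two Benchmarks

### A. No-Learning Benchmark

Suppose that the seller bargains with each buyer separately and has no social data. We allow an arbitrary prior because we will need it later.

**Lemma 1.** *Consider Stage II with one buyer, whose odds of being high are $z\in[0,\infty)$. Let $Z=1+zv_H/v_L$. There is a PBE in which:*

1. *the high buyer's expected surplus is at least $\Delta\exp(-2\varepsilon-2\sqrt{\varepsilon\ln Z})$;*
2. *whatever offers are made, he never accepts a price above $v_L+\varepsilon\Delta\bigl(1+\ln Z/\ln(v_H/\Delta)\bigr)$.*

For fixed $z$ and $\varepsilon\to0$, this is the Coase conjecture. The first bound also shows that, in this equilibrium, the seller needs log-odds of order at least $1/\varepsilon$ to reduce the buyer's surplus appreciably.

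### B. Undisclosed-Learning Benchmark

Following [1], suppose that the seller has social data and that buyers are unaware of it. Each buyer then behaves as in the no-learning benchmark: he plays his strategy from Lemma 1 with $z=\alpha/(1-\alpha)$.

**Proposition 1.** *Against these unaware buyers, the seller earns at most $N(v_L+C\varepsilon)$, even if she knows every preference. Any policy that earns her at least $Nv_L$ leaves the buyers a total purchase surplus of at least $N(\alpha\Delta-C\varepsilon)$.*

A buyer who expects a discount refuses a high price regardless of what the seller knows. For a range of parameters, the same outcome arises with fully aware buyers, provided that sales records are private.

**Proposition 2.** *Let $\nu>0$, $\alpha=1/2$, and $v_H\le2v_L$. Modify the game so that in Stage II each buyer observes only his own offers and decisions. On every network and for every $\delta$, there is a PBE with revenue exactly $Nv_L$.*

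## V. Learning From Manipulated Data

We now turn to the transparent seller. Two features of buyer behavior are common to all equilibria.

**Lemma 2.** *In every PBE, low buyers are honest in Stage I, and high buyers accept every price below $v_L+\varepsilon\Delta$.*

The seller can therefore *probe* a buyer by offering $v_L+\varepsilon\Delta/2$, which he accepts exactly when he is high. Probing a high buyer forfeits almost $\Delta$. Probing a low buyer costs only a short delay. It also identifies someone whose interactions are useful evidence, because no friend can make him interact on an uncongenial edge.

Fix a real number $d\ge2$ such that $\theta=2\ln d/(g^2d)<1$. Let $T$ contain each buyer independently with probability $\theta$. The following *screening policy* makes no offers other than those listed.

- **Period 0.** Probe all buyers in $T$ and all buyers of degree below $d$. Let $X_i$ count the low friends $j\in T$ of buyer $i$ with $\hat x_{ij}=0$.
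- **Period 1.** Probe every unprobed buyer with $X_i<\theta(1-\alpha)d_i/2$. Let $Y_i$ count the low friends $j$ probed in either period with $\hat x_{ij}=0$.
- **Period 2.** Retain the set $A$ of unprobed buyers with $Y_i\ge(1-\alpha)d_i/2$. Sell to all other remaining buyers at $v_L$.

**Lemma 3.** *If buyers follow any PBE and the seller uses the screening policy, then every buyer with $d_i\ge d$ satisfies*

$$
\Pr(v_i=v_H,\ i\notin A)\le C\,\frac{\ln d}{d},\qquad \Pr(v_i=v_L,\ i\in A)\le e^{-2g^2d}.
$$

*The second probability is zero if $\nu=0$.*

The seller thus retains almost all well-connected high buyers and becomes exponentially confident about them. It remains to show that she can profit from this confidence without commitment.

## VI. PBE Analysis With a Transparent Seller

### A. A Revenue Guarantee in Every Equilibrium

Let $h$ be a public history at the start of a selling period. Write $A(h)$ for the set of remaining buyers, $\zeta_i(h)$ for the probability that buyer $i$ is low, and $\Pi(h)$ for the continuation revenue, discounted to that period. The *continuation shortfall* is

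$$
D(h)=\mathbb E\Bigl[\sum_{i\in A(h)}v_i\Bigm|h\Bigr]-\Pi(h).
$$

Set $M_\varepsilon=\delta^{-1/2}(e/\varepsilon)^\varepsilon$. Then $M_\varepsilon<4$, and $M_\varepsilon\to1$ as $\varepsilon\to0$.

**Proposition 3.** *In every PBE, at every such history $h$, and for every $s\ge1$,*

$$
D(h)\le\sum_{i\in A(h)}\Bigl(2v_He^{-s}+M_\varepsilon\Delta\,\zeta_i(h)^{\varepsilon/(2s)}\Bigr).\tag{2}
$$

No assumption is made on the joint belief. The proof considers offers that leave each buyer slightly less than his term in (2). Frequent refusals change the seller's beliefs little, so continuation play cannot provide enough surplus to reward them. Rare refusals may change her beliefs sharply, but they cost her little. Because surplus can be shifted between buyers, this tradeoff holds only in aggregate, and we handle it with a single Lagrange multiplier.

The seller can always run the screening policy and then return to equilibrium play. This gives the following bound.

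**Proposition 4.** *Let $d\ge2$ and $s\ge1$, and let $q$ be the fraction of buyers with degree below $d$. Every PBE satisfies*

$$
\Lambda\le q\alpha\Delta+(1-q)\Bigl[2v_He^{-s}+M_\varepsilon\alpha^{1-\varepsilon}\Delta\,e^{-g^2\varepsilon d/s}\Bigr]+C\Bigl(\frac{\ln d}{d}+\varepsilon\Bigr).\tag{3}
$$

*If $\nu=0$, the term in square brackets can be replaced by zero.*

### B. An Equilibrium That Protects Buyers

For a converse, we need an equilibrium of the whole game on an arbitrary network. Even honest interactions produce a posterior that couples the buyers. We remove this coupling by letting friends comment on one another at random, with suitably chosen probabilities.

**Proposition 5.** *Let $\nu>0$. On every network there is a PBE with the following properties.*

1. *All buyers are honest, and no high buyer is named.*
2. *Given the public record of Stage I, preferences are independent. An unnamed buyer $i$ has odds $\frac{\alpha}{1-\alpha}(2/\nu)^{d_i}$ of being high.*
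3. *A high buyer $i$ obtains expected purchase surplus at least $\Delta\exp\bigl(-C\sqrt{\varepsilon(d_i+1)}\bigr)$.*

In this equilibrium, the seller's belief about a high buyer depends only on his degree. He therefore has no reason to manipulate.

### C. The Degree Threshold

Propositions 4 and 5 give our main results. Both concern the game of Section III, with $v_L$, $v_H$, $\alpha$, and $\nu\in(0,1/2)$ fixed.

**Theorem 1.** *For every network with minimum degree at least $d\ge2$, every $\delta\in[1/2,1)$, and all positive manipulation costs,*

$$
\frac{\alpha\Delta}{N}\sum_{i=1}^N e^{-C\sqrt{\varepsilon(d_i+1)}}\ \le\ \Lambda^*(G,\delta)\ \le\ 6v_H\,e^{-g\sqrt{\varepsilon d}}+C\Bigl(\frac{\ln d}{d}+\varepsilon\Bigr).
$$

*The lower bound needs no assumption on degrees.*

On $d$-regular networks with $\delta\to1$ and $\varepsilon d\to u>0$, every limit point of $\Lambda^*$ thus lies between $\alpha\Delta e^{-C\sqrt u}$ and $6v_He^{-g\sqrt u}$.

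**Theorem 2.** *Consider any sequence of networks, positive manipulation costs, and discount factors with $\delta\to1$. Let $I$ be a uniformly random buyer.*

1. *The worst-equilibrium revenue per buyer tends to the full surplus $v_L+\alpha\Delta$ if and only if $(1-\delta)d_I\to\infty$ in probability.*
2. *It tends to the Coasian level $v_L$ if and only if $(1-\delta)d_I\to0$ in probability.*

Each friend supplies a bounded amount of evidence about a buyer, and part of that evidence cannot be manipulated. The seller needs total evidence of order $1/\varepsilon$ to resist cutting her price. This is why degrees determine the outcome, while network size, clustering, and expansion do not.

## VII. Impact of Transparency and Robustness

### A. Guidance for the Seller

Combining Theorem 2 with Proposition 1 answers Question 2.

**Corollary 1.** *In the setting of Theorem 2, suppose that $(1-\delta)d_I\to\infty$ in probability. The limits per buyer are:*

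| | Seller's revenue | Buyers' purchase surplus |
|---|---|---|
| Undisclosed learning, optimal pricing | $v_L$ | $\alpha\Delta$ |
| Transparent seller, every PBE | $v_L+\alpha\Delta$ | $0$ |

In the two-buyer, single-offer model of [1], disclosure can only hurt the seller. Here it multiplies her revenue by $1+\alpha\Delta/v_L$. Disclosure still invites manipulation, but it also convinces high buyers that waiting will not pay. In this model, a rule that makes the seller's records public can therefore take away the buyers' entire purchase surplus.

### B. Extensions and Robustness

*Noiseless homophily.* When $\nu=0$, as in [1], the seller can become certain about a buyer. Proposition 4 then gives $\Lambda\le C(\ln d/d+\varepsilon)$ in every PBE on every network of minimum degree $d\ge2$. Full extraction follows whenever $d\to\infty$ and $\delta\to1$, at any relative rate.

*Stronger manipulation.* The proof of Proposition 4 does not use the optimality of high buyers' Stage I choices. It remains valid if they coordinate these choices by any commonly known rule, provided that Stage II is played in equilibrium. It also remains valid if buyers know all preferences, or if the comment round is removed.

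## VIII. Conclusion

With two buyer types and noisy homophily, manipulable social data can replace price commitment. For a transparent seller making frequent offers, full extraction occurs in every equilibrium exactly when typical degrees are large compared with $1/(1-\delta)$. Against unaware buyers who expect the Coasian outcome, the same data are asymptotically worthless.

The results have limits. We assume the price floor $v_L$ rather than derive it. Below the threshold we show that a Coasian equilibrium exists, and do not claim that every equilibrium is Coasian. That construction uses the comment round. Removing these restrictions, finding the exact constant in the exponent of Theorem 1, and allowing more preference levels are open problems.

## Appendix A. Proof of Lemma 1

**Step 1: The price ladder.** At odds $z$, give the low type mass $1$ and the high type mass $z$, and measure revenue in these units. Put $p_n=v_H-\delta^n\Delta$, $z_0=0$, and $V_0=v_L$. For $n\ge1$, put

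$$
z_n=z_{n-1}+\frac{V_{n-1}}{\delta^{n-1}\Delta},\qquad V_n=\frac{v_HV_{n-1}}{\delta^{n-1}\Delta}.
$$

Then $z_n$ increases to infinity. Define $F_0(z)=(1+z)v_L$ and, for $n\ge1$,
$$F_n(z)=(z-z_{n-1})p_n+\delta V_{n-1}.$$
Substitution gives $F_{n-1}(z_n)=F_n(z_n)=V_n$. The slopes $p_n$ increase, so $V=\max_nF_n$ equals $F_n$ on $[z_n,z_{n+1}]$.

**Step 2: Strategies.** At current odds $z\in[z_n,z_{n+1})$, the seller's default offer is $p_n$. The high buyer responds to a price $p$ as follows.

- (a) If $p\le p_1$, he accepts. After a refusal, the odds become $0$.
- (b) If $p\in(p_{k-1},p_k]$ with $2\le k\le n+1$, he refuses with probability $z_{k-1}/z$, so that the odds become $z_{k-1}$. In the next period, the seller replaces her default by the lottery over $p_{k-1}$ and $p_{k-2}$ whose mean $\bar p$ satisfies $v_H-p=\delta(v_H-\bar p)$.
- (c) If $p>p_{n+1}$ or there is no offer, he does not buy, and the odds stay unchanged.

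By induction on $j$, an offer $p_j$ with $j\le n+1$ gives the high buyer $\delta^j\Delta$ and the seller $F_j(z)$.

In (a), accepting gives at least $\delta\Delta$, which is the most that waiting can give. In (b), the buyer is indifferent. In (c), waiting gives $\delta^{n+1}\Delta$, which exceeds the surplus on offer.

For the seller, the price $v_L$ earns $F_0(z)$. A price in $(p_{k-1},p_k]$ with $1\le k\le n+1$ earns at most $F_k(z)$, and case (c) earns $\delta V(z)$. None of these exceeds $V(z)$, which her prescribed offers attain. In particular, both prices in the lottery are optimal at $z_{k-1}$. The one-shot deviation principle shows that this is a PBE.

**Step 3: Bounds.** Let the initial odds lie in $[z_n,z_{n+1})$. Since $V(0)=v_L$ and all slopes are below $v_H$, we have $V_n\le v_L+zv_H$. Equivalently,

$$
(v_H/\Delta)^n\,\delta^{-n(n-1)/2}\le Z .
$$

Let $\lambda=\ln(1/\delta)\le2\varepsilon$. The display gives $n\lambda\le\lambda+\sqrt{2\lambda\ln Z}$. The high buyer's surplus is $\Delta e^{-n\lambda}$, which proves part 1.

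The display also gives $n\le\ln Z/\ln(v_H/\Delta)$. The odds never increase, so the buyer never accepts more than $p_{n+1}\le v_L+(n+1)\varepsilon\Delta$. This proves part 2. ∎

## Appendix B. Proofs of Propositions 1 and 2

**Proposition 1.** By Lemma 1, every accepted price is at most $\bar p=v_L+C\varepsilon$. Hence $\Pi\le N\bar p$.

Let $t_i$ be buyer $i$'s purchase date, with $\delta^\infty=0$. If $\Pi\ge Nv_L$, then $\sum_i\mathbb E\,\delta^{t_i}\ge Nv_L/\bar p$. The expected discounted value of the goods sold is therefore at least $W-v_HN(1-v_L/\bar p)$. Subtracting $\Pi\le N\bar p$ leaves the buyers at least $N(\alpha\Delta-C\varepsilon)$. ∎

**Proposition 2.** Let buyers be honest and name uniformly random subsets of their friends. Every Stage I record then has positive probability. Exchanging high and low leaves the joint law unchanged, so each buyer is high with probability $1/2$ given the record.

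Let high buyers accept exactly the prices up to $p_1=v_L+\varepsilon\Delta$. The seller regards anyone who refuses such a price as low. Her only undominated options for a buyer are $v_L$, $p_1$, and no offer. Her problem is then a finite discounted decision problem, so she has a best response at every history.

Consider a buyer who is high with probability $\mu\le1/2$, and recall that $\Delta\le v_L$. If the seller makes him no acceptable offer now, she earns at most $\delta p_1\le v_L$ from him. If she offers a price in $(v_L,p_1]$, she earns at most $\mu p_1+(1-\mu)\delta v_L\le v_L$. We may therefore choose her best response so that she offers $v_L$ to everyone whenever each remaining buyer has $\mu\le1/2$. In particular, she does so in period $0$.

After any unexpected history, a buyer believes that all other buyers bought at $v_L$ in period $0$. He then expects the price $v_L$ next period, so his threshold is optimal. No Stage I deviation changes his price, so honesty and random comments are optimal too. ∎

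## Appendix C. Proofs of Lemmas 2 and 3

**Lemma 2.** Prices are at least $v_L$, so a low buyer's purchase surplus is zero whatever he does in Stage I. By (1), honesty is his unique best choice. A high buyer who waits obtains at most $\delta\Delta$, while a price below $v_L+\varepsilon\Delta$ gives him strictly more. ∎

**Lemma 3.** Let $B_i$ count the low friends joined to $i$ by uncongenial edges, and let $B_i^T$ count those in $T$. Given $v_i$, the variable $B_i$ is binomial with $d_i$ trials and mean

$$
(1-\alpha)d_i/2-gd_i\ \ \text{if } i \text{ is low},\qquad (1-\alpha)d_i/2+gd_i\ \ \text{if } i \text{ is high}.
$$

The variable $B_i^T$ is binomial with $\theta$ times this mean. Neither variable depends on strategies.

Let $Q_i$ count the low friends of $i$ who are never probed. Since low buyers are honest, the following hold for every realization:

$$
\begin{aligned}
i\text{ low}:&\quad X_i=B_i^T,\qquad Y_i\le B_i;\\
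i\text{ high}:&\quad X_i\ge B_i^T,\qquad Y_i\ge B_i-Q_i.
\end{aligned}
$$

Suppose $d_i\ge d$. For a binomial variable with mean $m$, the Chernoff bounds for an upward and a downward deviation of $t$ are $e^{-t^2/(2(m+t))}$ and $e^{-t^2/(2m)}$. Take $t=g\theta d_i$. For either preference, $X_i$ falls on the wrong side of its threshold with probability at most $e^{-g^2\theta d_i/2}\le1/d$.

Buyers of degree below $d$ are always probed. So every buyer is low and never probed with probability at most $1/d$, which gives $\mathbb E Q_i\le d_i/d$.

A high buyer with $d_i\ge d$ lies outside $A$ only if one of four events occurs: $i\in T$; $X_i$ is below its threshold; $B_i$ is at least $gd_i/2$ below its mean; or $Q_i\ge gd_i/2$. Hoeffding's and Markov's inequalities give

$$
\Pr(v_i=v_H,\ i\notin A)\le\theta+\frac1d+e^{-g^2d/2}+\frac{2}{gd}\le C\,\frac{\ln d}{d}.
$$

A low buyer lies in $A$ only if $B_i$ exceeds its mean by at least $gd_i$. By Hoeffding's inequality, this has probability at most $e^{-2g^2d}$. It is impossible if $\nu=0$, because then $B_i=0$. ∎

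## Appendix D. Proof of Proposition 3

Fix a PBE. Put $\beta=\varepsilon/(2s)$ and $\varphi(\zeta)=M_\varepsilon\Delta\zeta^\beta$. Let $K$ be the smallest nonnegative number such that

$$
D(h)\le\sum_{i\in A(h)}\bigl(\varphi(\zeta_i(h))+K\bigr)\tag{4}
$$

at every history that starts a selling period, on or off the equilibrium path. Selling to everyone at $v_L$ shows that $K\le\Delta$. We must prove that $K\le2v_He^{-s}$.

**Step 1: A deviation.** Fix $h$, and write $\zeta_i=\zeta_i(h)$ and $\varphi_i=\varphi(\zeta_i)$. Define

$$
y_i=\sqrt\delta\,\varphi_i+\delta K+\varepsilon v_He^{-s},\qquad J=\{i\in A(h):y_i<\Delta\}.
$$

Let the seller offer $v_H-y_i$ to each $i\in J$ and $v_L$ to the other remaining buyers, and then resume equilibrium play. Denote the next history by $h'$.

For $i\in J$ we have $\sqrt\delta\varphi_i<\Delta$, that is, $\zeta_i^\beta<(\varepsilon/e)^\varepsilon$. Therefore

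$$
\zeta_i<(\varepsilon/e)^{2s}\le\varepsilon e^{-2s}\qquad(i\in J).\tag{5}
$$

Let $P_i$ be the probability that $i\in J$ refuses. He surely refuses when low, so he is high and refuses with probability $P_i-\zeta_i$.

A buyer outside $J$ buys and contributes at most $\Delta\le y_i$ to the shortfall. A buyer in $J$ contributes $y_i$ if he buys. If he refuses, one period of delay destroys at most $\varepsilon v_H$ of his value. Since the deviation is not profitable,

$$
D(h)\le\sum_{i\in A(h)}y_i+\sum_{i\in J}(\varepsilon v_H-y_i)P_i+\delta\,\mathbb ED(h').\tag{6}
$$

**Step 2: Refusals must be rewarded.** Let $R(h')$ be the expected total continuation surplus of the remaining buyers. Revenue and buyer surplus together cannot exceed total value, so $R(h')\le D(h')$.

Suppose that a high buyer $i\in J$ refuses with positive probability given his private information. His expected discounted surplus from refusing is then at least $y_i$. Multiply this inequality by the probability that he has this information and refuses, and sum over his information and over $J$. This gives $\sum_{i\in J}y_i(P_i-\zeta_i)\le\delta\,\mathbb ER(h')$. Consequently,

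$$
S:=\delta\,\mathbb ED(h')-\sum_{i\in J}y_i(P_i-\zeta_i)\ \ge\ 0 .
$$

In particular $S\le e^sS$, so (6) implies

$$
D(h)\le\sum_{i\in A(h)}y_i+\varepsilon v_H\sum_{i\in J}P_i+e^sS.\tag{7}
$$

**Step 3: Beliefs limit the reward.** For $i\in J$, Bayes' rule gives $\mathbb E[\zeta_i(h')\mathbf 1\{i\in A(h')\}]=\zeta_i$. By Jensen's inequality conditional on refusal,

$$
\mathbb E\bigl[\varphi(\zeta_i(h'))\mathbf 1\{i\in A(h')\}\bigr]\le\varphi_iP_i^{1-\beta}.
$$

This also holds trivially when $P_i=0$. Apply (4) at $h'$ and substitute the definition of $y_i$. The terms $\delta KP_i$ cancel, leaving

$$
S\le\sum_{i\in J}\Bigl[\varphi_i\bigl(\delta P_i^{1-\beta}-\sqrt\delta P_i\bigr)-\varepsilon v_He^{-s}P_i+y_i\zeta_i\Bigr].
$$

We have $\delta^{1/(2\beta)}=\delta^{s/\varepsilon}\le e^{-s}$. The weighted arithmetic–geometric mean inequality therefore gives

$$
\delta P^{1-\beta}=\sqrt\delta\,P^{1-\beta}\bigl(\delta^{1/(2\beta)}\bigr)^\beta\le\sqrt\delta P+\beta e^{-s}\qquad(P\ge0).
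$$

Together with (5) and $y_i<\Delta$, this yields

$$
e^sS\le\sum_{i\in J}\bigl[\beta\varphi_i-\varepsilon v_HP_i+\varepsilon\Delta e^{-s}\bigr].\tag{8}
$$

**Step 4: Contraction.** Insert (8) into (7). Since $\sqrt\delta+\beta\le(1-\varepsilon/2)+\varepsilon/2=1$ and $\Delta<v_H$,

$$
D(h)\le\sum_{i\in A(h)}\bigl(\varphi_i+\delta K+2\varepsilon v_He^{-s}\bigr).
$$

This holds at every $h$. Minimality of $K$ gives $K\le\delta K+2\varepsilon v_He^{-s}$, and hence $K\le2v_He^{-s}$. ∎

## Appendix E. Proof of Proposition 4

If $2\ln d/(g^2d)\ge1$, then (3) follows from $\Lambda\le\Delta$ by taking $C\ge2\Delta/g^2$. Assume otherwise.

Let the seller deviate to the screening policy and resume equilibrium play at the resulting history $h_3$. For each fixed sample $T$, this deviation is not profitable, and the beliefs at $h_3$ are the true conditional probabilities. We average over $T$.

Every buyer outside $A$ pays at least $v_L$ by period $2$. Let $H$ be the set of high buyers. Then

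$$
\Pi\ge\delta^3\bigl(W-\Delta\,\mathbb E|H\setminus A|-\mathbb ED(h_3)\bigr),
$$

and so

$$
W-\Pi\le3\varepsilon W+\Delta\,\mathbb E|H\setminus A|+\mathbb ED(h_3).\tag{9}
$$

By Lemma 3, $\mathbb E|H\setminus A|\le N(q\alpha+C\ln d/d)$.

Only the $(1-q)N$ buyers of degree at least $d$ can belong to $A$. Put $\rho=e^{-2g^2d}$ and $\beta=\varepsilon/(2s)$. For each of these buyers, Lemma 3 gives $\mathbb E[\zeta_i(h_3)\mathbf 1\{i\in A\}]\le\rho$ and $\Pr(i\in A)\le\alpha+\rho$. By Jensen's inequality and the subadditivity of $t\mapsto t^{1-\beta}$,

$$
\mathbb E\bigl[\zeta_i(h_3)^\beta\mathbf 1\{i\in A\}\bigr]\le(\alpha+\rho)^{1-\beta}\rho^\beta\le\alpha^{1-\varepsilon}e^{-g^2\varepsilon d/s}+\rho .
$$

Apply Proposition 3 to the last term of (9) and use $\rho\le C/d$. This proves (3).

If $\nu=0$, we may take $\rho=0$ and let $s\to\infty$, which removes the bracketed term. ∎

## Appendix F. Proof of Proposition 5

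**Step 1: Comments on one edge.** Fix an edge $\{i,j\}$ with $i<j$. Set $(a,b)=(1-\nu,\nu)$ if $\hat x_{ij}=1$, and $(a,b)=(\nu,1-\nu)$ otherwise. Under honest play, the likelihood $\psi(v_i,v_j)$ of the observed $\hat x_{ij}$ is $a$ for equal preferences and $b$ for different ones.

Put $\tau=\nu/2$ and define

$$
f(0,v_H)=1,\quad f(1,v_H)=0,\quad f(0,v_L)=\tau,\quad f(1,v_L)=1,
$$

$$
w_{00}=a,\qquad w_{01}=w_{10}=b-\tau a,\qquad w_{11}=a-2\tau b+\tau^2a .
$$

All four weights are positive, because $\nu\le a,b<1$. They satisfy

$$
w_{00}=a,\qquad \tau w_{00}+w_{01}=b,\qquad \tau^2w_{00}+2\tau w_{01}+w_{11}=a .
$$

These identities say that, for each pair of preferences,

$$
k(m_i,m_j\mid v_i,v_j)=\frac{w_{m_im_j}\,f(m_i,v_i)\,f(m_j,v_j)}{\psi(v_i,v_j)}\tag{10}
$$

is a probability distribution on $\{0,1\}^2$.

Let $m_j=1$ mean that $i$ names $j$, and let $m_i=1$ mean that $j$ names $i$. Buyer $i$ speaks first and draws $m_j$ from its marginal under (10). Buyer $j$ later draws $m_i$ from its conditional law given $m_j$. If the observed $m_j$ has probability zero under (10), he sets $m_i=0$. Both buyers have the information needed for these draws.

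Draws on different edges are independent. A buyer who follows this rule never names a high friend, whatever that friend has done.

**Step 2: The posterior.** Let all buyers be honest and comment as above. In the joint probability of the preferences, the data $\hat x$, and the comments, each factor $\psi$ cancels the denominator in (10). What remains is

$$
\prod_i\Pr(v_i)\prod_{e=\{i,j\}}w^e_{m_i^em_j^e}\,f(m_i^e,v_i)\,f(m_j^e,v_j).
$$

This is positive when all buyers are low, so every public record has positive probability. For a fixed record, it is a product of functions of the individual $v_i$. Preferences are therefore independent given the record. A named buyer is low, and an unnamed buyer has odds

$$
z^{(i)}=\frac{\alpha}{(1-\alpha)\tau^{d_i}} .
$$

**Step 3: Stage II.** The seller plays the equilibrium of Lemma 1 with each buyer, starting from odds $0$ if he is named and $z^{(i)}$ otherwise. Strategies and beliefs in each negotiation depend only on that negotiation's history. Beliefs thus remain independent and satisfy Bayes' rule whenever it applies.

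A buyer's future prices do not depend on other buyers' preferences or purchases, so his strategy remains optimal. The seller's payoff from a one-period deviation is the sum of her payoffs in the separate negotiations. None of these can be improved, so her strategy is optimal too.

**Step 4: Stage I.** A low buyer's purchase surplus is always zero. A high buyer remains unnamed after any unilateral change to his interactions or comments, and so always starts Stage II at odds $z^{(i)}$. No buyer can therefore change his purchase surplus in Stage I. The prescribed comments are optimal, and honesty is optimal by (1).

Finally, $\ln(1+z^{(i)}v_H/v_L)\le C(d_i+1)$. Part 1 of Lemma 1 gives the stated surplus. ∎

## Appendix G. Proofs of Theorems 1 and 2

**Theorem 1.** The shortfall is at least the buyers' purchase surplus, so Proposition 5 gives the lower bound.

For the upper bound, suppose first that $g\sqrt{\varepsilon d}\ge1$. Apply (3) with $q=0$ and $s=g\sqrt{\varepsilon d}$. Both exponentials equal $e^{-s}$, and their coefficients sum to at most $2v_H+4\Delta\le6v_H$. If instead $g\sqrt{\varepsilon d}<1$, the claimed bound exceeds $v_H$ and holds trivially. ∎

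**Theorem 2.** Write $U=\varepsilon d_I$. The lower bound in Theorem 1 reads

$$
\Lambda^*\ge\alpha\Delta\,\mathbb E\,e^{-C\sqrt{U+\varepsilon}}.\tag{11}
$$

*Part 1.* If $\Lambda^*\to0$, then (11) forces $U\to\infty$ in probability.

Conversely, suppose that $U\to\infty$ in probability. Fix $u\ge1/g^2$, and apply (3) with $d=u/\varepsilon$ and $s=g\sqrt u$. Then $q\to0$ and $d\to\infty$, so $\limsup\Lambda^*\le6v_He^{-g\sqrt u}$. Letting $u\to\infty$ gives $\Lambda^*\to0$.

*Part 2.* If $U\to0$ in probability, then (11) and $\Lambda^*\le\alpha\Delta$ give $\Lambda^*\to\alpha\Delta$.

Otherwise, there are $u,\eta>0$ and a subsequence along which $\Pr(U\ge u)\ge\eta$. Choose $s\ge1$ so large that

$$
\gamma:=\alpha\Delta\bigl(1-e^{-g^2u/s}\bigr)-2v_He^{-s}>0 .
$$

This is possible because the first term decays like $1/s$ and the second decays exponentially. Apply (3) with this $s$ and $d=u/\varepsilon$. Along the subsequence, $1-q\ge\eta$, the bracketed term tends to $\alpha\Delta-\gamma$, and the last term tends to zero. Hence $\limsup\Lambda^*\le\alpha\Delta-\eta\gamma$ along the subsequence, and $\Lambda^*$ does not tend to $\alpha\Delta$. ∎
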